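# ROWS VERSUS SOLVER CALLS IN THE DECOMPOSITION OF CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

A common point is sought of a known convex set $N$ in the unit ball of $\mathbb R^n$ and a polyhedron $L$ that is accessible only through a linear or quadratic programming solver. Each call may append $T$ rows and $T$ columns to the description of $L$. Only calls are counted; computations with $N$ are free. For $T\ge Cn$ we give a projection method that finds a point of $L$ within distance $\delta\le1/2$ of $N$, or proves infeasibility, in $1+O(\sqrt{n/\ln(T/n)}\,\ln(1/\delta))$ calls, all with linear objectives. For $n^2\le T\le\exp(cn/\ln^2n)$ and $\delta\le n^{-C}$ we prove that no deterministic method improves this worst-case bound by more than a constant factor, even with quadratic objectives. Here $c,C$ are absolute constants.

**Keywords:** decomposition, projection methods, oracle complexity, entropic barrier, extended formulations.

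**Mathematics Subject Classification:** 90C25, 90C60, 49M27, 90C06.

## 1 Introduction

Our aim is to determine how often a large-scale solver must be called when a convex problem is split into a big linear part and a smaller nonlinear part. The question comes from Białoń [4]. He works in the space $\mathbb R^n$ of nonlinear variables and projects alternately onto a nonlinear set $N$ and a polyhedron $L$. The latter projection is left to a quadratic solver. Two features of his work shape our model.

First, the subproblems can be enlarged only to a limited extent, because every appended cut is a dense row in a sparse matrix.

Second, the efficiency proved in [4] is inverse-quadratic: a gap $\delta$ between the sets is detected in $O(\delta^{-2})$ calls. Białoń asks whether this can be surpassed in finite dimension, and notes that the lower bounds of Nemirovskii and Yudin [14] concern a different setting. Indeed, a solver call is much stronger than a subgradient evaluation. With enough appended rows to approximate $N$, one call solves the problem.

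We therefore allow $T$ appended rows and columns per call and ask for the best deterministic method. For $n^2\le T\le\exp(cn/\ln^2n)$ and $\delta\le n^{-C}$, the worst-case number of calls turns out to be of exact order

$$\sqrt{\frac{n}{\ln T}}\;\ln\frac1\delta. \tag{1}$$

Cutting plane methods need a number of linear optimizations over $L$ that is linear in $n$, up to logarithms [11]. The best earlier dependence on $n$ that we know for general $N$ comes from interior-point theory. The proximal path-following method of Tran-Dinh, Kyrillidis and Cevher [20] solves $O(\sqrt\nu)$ quadratic subproblems per accuracy digit, where $\nu$ is the parameter of a barrier for $N$. One can always take $\nu=O(n)$ [15, 6]. Bound (1) is $o(\sqrt n)$ per digit already for $T=n^2$. It equals $n^{(1-a)/2}$ per digit for $T=\exp(n^a)$, $0<a<1$.

The known lower bounds closest to ours concern particular interior-point methods (Todd and Ye [19]), zero-respecting methods with proximal oracles (Adil et al. [1]), and communication in low dimension (Assadi, Karpov and Zhang [2]). The case of a single call is the subject of extended formulations. Conic quadratic sets have small polyhedral lifts [3], while some convex sets have none [17]. Our lower bound covers adaptive sequences of such lifts with arbitrary convex quadratic objectives.

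The method uses the exponential tilts behind simulated annealing [8] and the entropic barrier [6], and the zonoid regions of Koshevoy and Mosler [9]. One inclusion in Lemma 1 is a version of the comparison between the Cramér transform and half-space depth due to Brazitikos and Chasapis [5]. The lower bound is a resisting oracle in the sense of [14]. It uses a counting argument in the spirit of Rothvoß [17] and, as in [2], plants small copies of a hard instance along a convex surface.

Sections 3–6 present the method and Sections 7–9 the lower bound.

**Notation.** We use:

- $|\cdot|$ – the Euclidean norm, $\mathbb B$ – its unit ball, dist – the Euclidean distance;
- $\|\cdot\|$ – the maximum norm;
- $h_P(v)=\max_{x\in P}\langle v,x\rangle$ – the support function of $P$;
- $K^*=\{s:\langle s,x\rangle\ge0\ \ \forall x\in K\}$ – the dual of a cone $K$;
- $c,C$ – positive absolute constants, which may change between statements.

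## 2 Problem formulation

A nonempty compact convex set $N\subset\mathbb B\subset\mathbb R^n$ and a tolerance $\delta\in(0,1/2]$ are given. A nonempty polyhedron $L\subset\mathbb R^n$ is unknown. In [4] it is the projection of the linear constraints onto the nonlinear variables. A method must return a point of $L$ within distance $\delta$ of $N$, or correctly report that $L\cap N=\emptyset$.

**Definition 1.** A *call of size $T$* consists of

- at most $T$ auxiliary variables $z$,
- a polyhedron $\Pi$ given by at most $T$ linear inequalities in $(x,z)$,
- a convex quadratic function $q(x,z)$, possibly linear, bounded below on $\Pi$.

For a polyhedron $S\subset\mathbb R^n$ put
$$\operatorname{val}(S)=\inf\{q(x,z):(x,z)\in\Pi,\ x\in S\}\in\mathbb R\cup\{+\infty\}.$$
An *answer* consists of a set $H\supset L$, which is a closed half-space or $\mathbb R^n$, with $\operatorname{val}(H)=\operatorname{val}(L)$, and of a minimizer for $L$ if $\operatorname{val}(L)<\infty$.

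**Fact 1.** An answer always exists. If $L$ is a polyhedral cone, one can take $H=\{x:\langle w,x\rangle\ge0\}$ with $w\in L^*$ orthogonal to the $x$-part of the minimizer, when there is one.

*Indeed:* a finite infimum is attained by the Frank–Wolfe theorem. To get $H$, aggregate the inequalities of $L$ with their Lagrange multipliers, or with Farkas multipliers if the value is infinite. Orthogonality is complementary slackness.

A method must work for every admissible answer. It may perform arbitrary computations with $N$ and the previous answers. In particular, the algorithm of [4] with a bounded cumulation period is a method of this kind.

## 3 The idea of solving the feasibility problem

Let $D=N+\frac\delta2\mathbb B\subset\frac54\mathbb B$, and let $\mu_0$ be the uniform probability measure on $D$. Put
$$\Lambda(\theta)=\ln\int e^{\langle\theta,x\rangle}d\mu_0(x),\qquad d\mu_\theta=e^{\langle\theta,x\rangle-\Lambda(\theta)}d\mu_0 .$$
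The measure $\mu_\theta$ is log-concave and has mean $\nabla\Lambda(\theta)$. Its logarithmic Laplace transform and its Cramér transform are
$$\psi_\theta(\Delta)=\Lambda(\theta+\Delta)-\Lambda(\theta),\qquad I_\theta(x)=\sup_\Delta\{\langle\Delta,x\rangle-\psi_\theta(\Delta)\}.$$
We use their standard properties (see [6]). The function $I_\theta$ is convex, nonnegative and finite exactly on $\operatorname{int}D$. It has compact sublevel sets and vanishes at $\nabla\Lambda(\theta)$. Moreover,
$$I_{\theta+\Delta}(x)=I_\theta(x)+\psi_\theta(\Delta)-\langle\Delta,x\rangle. \tag{2}$$

The method keeps a point $x$ in the *entropy ball* $\{I_\theta\le b/4\}$. It projects $x$ onto $L$ in the gauge of a larger entropy ball. If the projection is near, $x$ moves a good part of the way towards $L$. If it is far, the answer gives a deep cut, which is added to $\theta$. The balance of the two cases improves as $b$ grows, and the next section shows that $T$ rows allow $b$ of order $\ln(T/n)$.

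## 4 Polyhedral entropy balls

**Lemma 1.** *Let $b\ge24$, $\alpha=2e^{-b}$ and $J=\lceil16ne^{6b}\rceil$. For every $\theta$ there are points $X_1,\dots,X_J\in D$ such that the polytope*
$$P=\Big\{\sum_j\lambda_jX_j:\ 0\le\lambda_j\le\frac1{\alpha J},\ \sum_j\lambda_j=1\Big\}$$
*satisfies $\{I_\theta\le3b/4\}\subset P\subset\{I_\theta\le b\}$.*

**Proof.** The claim is affine invariant. We may thus assume that $X\sim\mu_\theta$ has mean zero and identity covariance.

For a unit vector $v$ let $Y=\langle v,X\rangle$. This variable is log-concave with variance one, so its density is at most $1$ [12, Lemma 5.5]. Define $y(s)$ by $\Pr(Y\ge y(s))=s$, and put
$$h_s(v)=\frac1s\int_0^sy(\sigma)\,d\sigma=\mathbb E[\,Y\mid Y\ge y(s)\,].$$
By [16], $h_\alpha(v)$ is the minimum of the convex function
$$g(\tau)=\tau+\alpha^{-1}\,\mathbb E(Y-\tau)^+.$$
By linear programming duality, $h_P(v)$ is the minimum of the function $\hat g$ obtained by replacing the expectation with the average over $X_1,\dots,X_J$.

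Draw the $X_j$ independently from $\mu_\theta$. The symmetrization and contraction inequalities [10, Lemma 6.3 and Theorem 4.12], with independent random signs $\epsilon_j$, give
$$\mathbb E\sup_{|v|=1,\,|\tau|\le1/\alpha}|\hat g(\tau)-g(\tau)|\le\frac4{\alpha J}\,\mathbb E\Big(\Big|\sum_j\epsilon_jX_j\Big|+\frac1\alpha\Big|\sum_j\epsilon_j\Big|\Big)\le\frac{4(\sqrt n+1/\alpha)}{\alpha\sqrt J}\le\frac\alpha4,$$
because $J\ge1024n\alpha^{-6}$. Fix a sample for which the supremum is at most $\alpha/4$.

We have $g(0)\le1/(2\alpha)$ and $g(\tau)\ge|\tau|$. Hence both $g$ and $\hat g$ are larger at $\pm1/\alpha$ than at $0$, and both attain their minima in $[-1/\alpha,1/\alpha]$. Therefore $|h_P(v)-h_\alpha(v)|\le\alpha/4$.

The density bound gives $y(\sigma)-y(\sigma+s)\ge s$, so $h_s-h_{2s}\ge s/2$. Taking $s=\alpha$ and $s=\alpha/2$, we obtain for all unit $v$
$$y(2\alpha)\le h_{2\alpha}(v)\le h_P(v)\le h_{\alpha/2}(v). \tag{3}$$

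Let $x\in P$ and $t\ge0$. By (3) and Jensen's inequality,
$$t\langle v,x\rangle\le\ln\mathbb E[\,e^{tY}\mid Y\ge y(\alpha/2)\,]\le\psi_\theta(tv)+\ln(2/\alpha).$$
Thus $I_\theta(x)\le b$.

Let $x\notin P$. By (3), some unit $v$ satisfies $\langle v,x\rangle>y_0:=y(2\alpha)$. The function $\ln\Pr(Y\ge y)$ is concave, so there is $\kappa>0$ with
$$\Pr(Y\ge y)\le2\alpha e^{-\kappa(y-y_0)}\quad\text{for all }y.$$
The variable $W=e^{\kappa(Y-y_0)}/(2\alpha)$ then satisfies $\Pr(W\ge t)\le1/t$, whence $\mathbb EW^{0.9}\le10$. Consequently
$$I_\theta(x)\ge0.9\kappa\langle v,x\rangle-\psi_\theta(0.9\kappa v)>0.9(b-\ln4)-\ln10\ge3b/4.\qquad\blacksquare$$

## 5 The algorithm for the feasibility problem

**The algorithm**

*Parameters:* $\delta$ and $T\ge e^{168}n$. Put $b=\frac17\ln(T/n)\ge24$ and take $\alpha,J$ from Lemma 1. Start with $k=0$, $\theta^0=0$, $\beta_0=0$, $\pi_0=1$ and $x^0=\nabla\Lambda(0)$.

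1. Choose $X_1,\dots,X_J$ and $P_k$ by Lemma 1 for $\theta^k$. Call the solver for
$$\min\Big\{\sum_j\lambda_j:\ x\in L,\ \ x=x^k+\sum_j\lambda_j(X_j-x^k),\ \ 0\le\alpha J\lambda_j\le\sum_i\lambda_i\ \ \forall j\Big\}. \tag{4}$$
Let $\rho_k$ be the value and $y^k$ the $x$-part of the minimizer. If $\rho_k\le1$, STOP and return $y^k$.

2. Write the returned half-space as $\{x:\langle\Delta^k,x\rangle\ge\eta_k\}$. Multiply $(\Delta^k,\eta_k)$ by a positive number so that
$$I_{\theta^k}(\nabla\Lambda(\theta^k+\Delta^k))=3b/4.$$

3. Put
$$\theta^{k+1}=\theta^k+\Delta^k,\quad\beta_{k+1}=\beta_k+\eta_k,\quad x^{k+1}=x^k+\frac{y^k-x^k}{\rho_k},\quad\pi_{k+1}=\Big(1-\frac1{\rho_k}\Big)\pi_k,$$
and increase $k$ by one.

4. If $\beta_k-\Lambda(\theta^k)>n\ln(5/\delta)$, STOP and report infeasibility. If $\pi_k\le\delta/6$, STOP and return $(x^k-\pi_kx^0)/(1-\pi_k)$. Otherwise go to 1.

**Remark 1.** Call (4) has $J$ auxiliary variables and $2J+2n\le ne^{7b}=T$ inequalities. Its value is the least $\rho$ for which $x^k+\rho(P_k-x^k)$ meets $L$. Thus $y^k$ is a projection of $x^k$ onto $L$ in a polyhedral gauge.

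## 6 Convergence

**Theorem 1.** *Let $T\ge e^{168}n$ and $0<\delta\le1/2$. For all $N$ and $L$ as in Section 2, the algorithm stops with a correct result after at most*
$$1+4\sqrt{\frac n{\ln(T/n)}}\,\ln\frac6\delta$$
*calls of size $T$ with linear objectives.*

**Proof.** We show by induction that
$$I_{\theta^k}(x^k)\le b/4,\qquad\beta_k-\Lambda(\theta^k)\ge\frac b2\sum_{i<k}\rho_i. \tag{5}$$
This is clear for $k=0$. Assume it for $k$, and drop the index $k$ from $\theta,\Delta,\eta,\rho,P$.

By Lemma 1 and the continuity of $I_\theta$ on $\operatorname{int}D$, we have $x^k\in\operatorname{int}P$. Hence $\rho$ is finite. If $\rho\le1$, then $y^k\in L\cap P\subset L\cap D$, and the result is correct.

Let $\rho>1$. Then $H\ne\mathbb R^n$, since $\operatorname{val}(\mathbb R^n)=0$. The scaling in step 2 exists: the function $s\mapsto I_\theta(\nabla\Lambda(\theta+s\Delta))$ is continuous and vanishes at $0$, and it is unbounded because $\nabla\Lambda(\theta+s\Delta)$ approaches the boundary of $D$ as $s\to\infty$.

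The equality $\operatorname{val}(H)=\rho$ means that
$$\eta-\langle\Delta,x^k\rangle=\rho\,\big(h_P(\Delta)-\langle\Delta,x^k\rangle\big).$$
Since $y^k\in H$ and $x^{k+1}\in P$, it follows that $\langle\Delta,x^{k+1}\rangle=h_P(\Delta)$ and $\langle\Delta,y^k\rangle=\eta$.

Write $\psi=\psi_\theta(\Delta)$. The point $\nabla\Lambda(\theta+\Delta)$ lies in $P$ by step 2 and Lemma 1. Applying (2) at this point and at $x^k$ gives
$$\langle\Delta,x^{k+1}\rangle\ge\langle\Delta,\nabla\Lambda(\theta+\Delta)\rangle=\psi+\frac{3b}4,\qquad\langle\Delta,x^k\rangle\le\psi+\frac b4.$$
As $I_\theta(x^{k+1})\le b$, identity (2) yields $I_{\theta+\Delta}(x^{k+1})\le b/4$. Moreover,
$$\eta-\psi=\langle\Delta,x^{k+1}\rangle-\psi+(\rho-1)\langle\Delta,x^{k+1}-x^k\rangle\ge\frac{3b}4+(\rho-1)\frac b2\ge\frac{\rho b}2.$$
This proves (5) for $k+1$.

We now check step 4. The inequality $\langle\theta^k,x\rangle\ge\beta_k$ holds on $L$. If $x^\star\in L\cap N$, it also holds on half of the ball $x^\star+\frac\delta2\mathbb B\subset D$. This half has $\mu_0$-measure at least $(\delta/5)^n$, so $\Lambda(\theta^k)\ge\beta_k-n\ln(5/\delta)$. An infeasibility report is therefore correct.

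The point returned in step 4 is a convex combination of $y^0,\dots,y^{k-1}$ and lies in $L$. Its distance from $x^k\in D$ is $\frac{\pi_k}{1-\pi_k}|x^k-x^0|\le\delta/2$.

Finally, suppose that $k$ iterations pass without a stop. Step 4 and (5) give
$$\sum_{i<k}\frac1{\rho_i}\le\ln\frac6\delta,\qquad\sum_{i<k}\rho_i\le\frac{2n}b\ln\frac5\delta.$$
By the Cauchy–Schwarz inequality, $k\le\sqrt{2n/b}\,\ln(6/\delta)$. $\blacksquare$

## 7 A cone that small calls cannot imitate

The hard instances are built from *blocks* $\mathbb R^{1+r}$. A vector of a block is written $x=(\tau(x),\bar x)$, and $e=(1,0)$. We use closed convex cones $K$ with
$$\{\tau(x)\ge10|\bar x|\}\subset K\subset\{\tau(x)\ge|\bar x|\}. \tag{6}$$
By duality, $|s|\le11\tau(s)$ for $s\in K^*$, and $2|x|e\pm x\in K^*$ for every $x$. For a vector $u$ in a product of blocks, $u_l$ denotes its $l$-th block.

A pair of polyhedra $S^-\subset S^+$ *settles* a call if $\operatorname{val}(S^-)=\operatorname{val}(S^+)$. If $S^-\ne\emptyset$, a minimizer for $S^-$ (if any) and a set $H$ for $S^+$ then form an answer that is admissible for every polyhedron between $S^-$ and $S^+$.

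**Fact 2.** (Goldberg and Jerrum [7]) Let a parametric family of subsets of a real space be defined by a first-order formula over the reals with three blocks of quantifiers. Suppose that the numbers of parameters, variables and polynomials, as well as the degrees, are at most $s\ge2$. Then the family has VC dimension at most $s^C$.

**Lemma 2.** *Let $T\ge n\ge3$. There are $r\le C\ln T$ and a cone $K$ satisfying (6) with the following property. Let $E$ be a product of blocks, two of them marked, with $\dim E\le n$. For every call of size $6T$ on $E$ there are $u,w\in E$ and an ordering $i,j$ of the marked blocks such that*

(i) *$\langle u,w\rangle=0$, and the pair $\mathbb Ru\subset w^\perp$ settles the call;*

(ii) *$\langle u_i,h^\pm\rangle=\pm|u|$ for some $h^\pm\in K^*$ with $|h^\pm|\le11$;*

(iii) *$\langle w_j,a^\pm\rangle=\pm|w|$ for some $a^\pm\in K$ with $|a^\pm|\le150$.*

**Proof.** We may assume that the marked blocks are the first two.

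Call a quadruple $(v_1,v_1',v_2,v_2')\in\mathbb R^{4r}$ *available* for a call if some $u,w$ satisfy (i) and
$$\langle\bar w_l,v_l\rangle\ge|\tau(w_l)|+|w|/100\quad\text{for both }l=1,2, \tag{7}$$
$$10\langle\bar u_l,v_l'\rangle\ge|\tau(u_l)|+|u|\quad\text{for at least one }l\in\{1,2\}. \tag{8}$$
Settling means that for every $(x,z)\in\Pi$ with $x\perp w$ there is $(\lambda u,z')\in\Pi$ with $q(\lambda u,z')\le q(x,z)$. Availability is thus an $\exists\forall\exists$ formula whose parameters are the $O(T^2)$ coefficients of the call. By Fact 2, for each $E$ the sets of available quadruples form a family of VC dimension at most $V=T^{C}\ge T$. This bound does not depend on $r$ or $E$.

Put $M=\lceil100V^2\rceil$ and $r=\lceil401\ln(4M)\rceil$. Take $4M$ unit vectors $v_{p,\sigma}\in\mathbb R^r$, where $1\le p\le2M$ and $\sigma\in\{0,1\}$, whose pairwise scalar products have modulus at most $1/10$. Normalized random sign vectors do this with positive probability. For $t\le M$ and $\sigma,\sigma'\in\{0,1\}$ define the quadruple
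$$\xi(t,\sigma,\sigma')=(v_{2t-1,\sigma},\ v_{2t-1,1-\sigma},\ v_{2t,\sigma'},\ v_{2t,1-\sigma'}).$$

*Step 1: for every call and every $t$, one of the four quadruples $\xi(t,\cdot,\cdot)$ is available.*

Let $m_1,m_2$ be the midpoints of the pairs with $p=2t-1$ and $p=2t$. Consider the four vectors $g\in E$ that equal $(\pm1,m_l)$ in block $l\in\{1,2\}$ and vanish elsewhere. Take a polytope $\Xi$ in $E$ with $\frac1{100}\mathbb B\subset\Xi\subset\frac1{50}\mathbb B$. Let $G$ be the convex cone generated by the four sets $g+\Xi$.

Apply Fact 1 to $G$. We obtain $w\in G^*$ and a minimizer $u\in G$; if the value is infinite, put $u=0$. The half-space $\{\langle w,\cdot\rangle\ge0\}$ has the same value as $G$, and this gives (i).

Since $w\in G^*$, we have $\langle w,g\rangle\ge|w|/100$ for all four $g$. Hence (7) holds with $m_l$ in place of $v_l$. It therefore holds for one of the two vectors of each pair, and this determines $\sigma,\sigma'$.

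Write $u=\sum_g\lambda_g(g+\xi_g)$ with $\lambda_g\ge0$ and $\xi_g\in\Xi$. Let $l$ be the block whose two coefficients have the larger sum $\lambda$. Then $|u|\le2.9\lambda$ and $|\tau(u_l)|\le1.04\lambda$. For either vector $v$ of the corresponding pair, $\langle\bar u_l,v\rangle\ge0.45\lambda-0.04\lambda$. Thus (8) holds.

*Step 2: choice of the cone.*

Choose independent fair bits $\sigma_1,\dots,\sigma_{2M}$. For a fixed call, Step 1 shows that none of the quadruples $\xi(t,\sigma_{2t-1},\sigma_{2t})$, $t\le M$, is available with probability at most $(3/4)^M$.

By Sauer's lemma [18], for each $E$ the calls produce at most $(4M+1)^V$ availability patterns on our $4M$ quadruples. There are at most $n$ spaces $E$, and
$$n(4M+1)^V(3/4)^M<1.$$
So we can fix the bits in such a way that, for every $E$ and every call, some $\xi(t,\sigma_{2t-1},\sigma_{2t})$ is available. Put
$$A=\operatorname{conv}\big(\tfrac1{10}\mathbb B\cup\{\pm v_{p,\sigma_p}:p\le2M\}\big),\qquad K=\{(\tau,y):\tau\ge0,\ y\in\tau A\}.$$
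Then (6) holds. For the available quadruple we have $(1,\pm v_l)\in K$. We also have $(1,\pm10v_l')\in K^*$, because $h_A(\pm v_l')\le1/10$.

Let $i$ be a block satisfying (8), and let $j$ be the other one. By (8) and (7), suitable multiples in $[0,1]$ of $(1,\pm10v_i')$ and of $100(1,\pm v_j)$ satisfy (ii) and (iii). $\blacksquare$

## 8 Resisting one period of calls

From now on, $n\ge3$ and $n\le T\le\exp(cn/\ln^2n)$ with $c$ small. Take $r,K$ from Lemma 2 and put
$$m=\Big\lfloor\frac{n-1}{r+1}\Big\rfloor,\qquad k=\lceil\sqrt m\ln n\rceil,\qquad\varepsilon=n^{-3410}.$$
For small $c$ we have $m\ge25\ln^2n$, so $k\le m/4$. Also $m\ge n/(C\ln T)$. Let $E$ be the product of $m$ blocks, and let
$$N_0=\Big\{x\in K^m:\sum_l\tau(x_l)=\tfrac13\Big\}\subset\tfrac12\mathbb B.$$

**Lemma 3.** *To every sequence of $k$ calls of size $5T$ on $E$ one can assign subspaces*
$$\{0\}=S_0^-\subset\dots\subset S_k^-\subset S_k^+\subset\dots\subset S_0^+=E$$
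*such that the pair $S_t^-\subset S_t^+$ depends only on the first $t$ calls and settles the $t$-th call, and*
$$S_k^+\cap N_0\ne\emptyset,\qquad\operatorname{dist}(S_k^-,N_0)\ge\varepsilon.$$

**Proof.** Each call uses up two blocks. Let $E_t$ be the product of the blocks unused after $t$ calls. We maintain a linear map $\Phi_t:E_t\to E$ with $S_t^+=S_t^-+\Phi_tE_t$, and positive weights $\omega^t_l$ on the unused blocks. Initially $\Phi_0$ is the identity and all weights equal $1$.

*The answer to the $t$-th call.* Substitute $x=\Phi_{t-1}x'+x''$, and treat the coordinates of $x''\in S_{t-1}^-$ as auxiliary variables. There are fewer than $t$ of them, so we obtain a call of size $6T$ on $E_{t-1}$.

Mark the two blocks of least weight, and let $\bar\omega$ be the larger of their weights. At least $m/2+2$ blocks are unused, so
$$\bar\omega\le\sqrt{2/m}\,|\omega^{t-1}|. \tag{9}$$
Take $u=u^t$, $w$, $i,j,h^\pm,a^\pm$ from Lemma 2, and normalize $|u|,|w|\in\{0,1\}$. For the remaining blocks $l$ put
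$$W_l^\pm=|w_l|e\pm\tfrac12w_l\in K^*.$$
Define $A_t:E_t\to E_{t-1}$ as follows. It copies the remaining blocks, puts $0$ in block $i$, and puts
$$\langle W^+,x'\rangle a^-+\langle W^-,x'\rangle a^+$$
in block $j$. By (iii), $A_tE_t\subset w^\perp$. The map $A_t$ is injective, and it sends vectors with all blocks in $K$ to such vectors. Set
$$\Phi_t=\Phi_{t-1}A_t,\qquad S_t^-=S_{t-1}^-+\mathbb R\,\Phi_{t-1}u,\qquad\omega_l^t=\omega_l^{t-1}+300\bar\omega(|u_l|+|w_l|).$$
The subspaces are nested. They settle the call because $\mathbb Ru\subset\mathbb Ru+A_tE_t\subset w^\perp$.

At the end, $\Phi_k(e,\dots,e)$ is a nonzero vector of $K^m\cap S_k^+$. Hence $S_k^+$ meets $N_0$. By (9), $|\omega^t|\le(1+850/\sqrt m)|\omega^{t-1}|$, so for all $t$
$$|\omega^t|\le\Omega:=\sqrt m\,e^{850k/\sqrt m}\le n^{1700.5}.$$

*A separating vector.* Going backwards, we construct $s^t\in E_t$ with
$$s_l^t\in\omega_l^te+K^*,\qquad\langle s^{t-1},u^t\rangle=0,\qquad A_t^\top s^{t-1}=s^t. \tag{10}$$
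We track the quantity $\Gamma_t=\sum_l\omega_l^t\tau(s_l^t)$. Start with $s_l^k=\omega_l^ke$, so that $\Gamma_k\le\Omega^2$.

Given $s^t$, write $\omega=\omega^{t-1}$ and use the data of the $t$-th call. Put $s_j^{t-1}=\omega_je$. On the remaining blocks put
$$s_l^{t-1}=s_l^t-Z_l,\qquad Z_l=\omega_j\big(\tau(a^-)W_l^++\tau(a^+)W_l^-\big).$$
This gives $A_t^\top s^{t-1}=s^t$, whatever we put in block $i$. Both $Z_l$ and $300\omega_j|w_l|e-Z_l$ belong to $K^*$. Hence $s_l^{t-1}\in\omega_le+K^*$ and $\tau(s_l^{t-1})\le\tau(s_l^t)$.

Finally put $s_i^{t-1}=\omega_ie+\chi h^\pm$. By (ii), the sign and $\chi\ge0$ can be chosen so that $\langle s^{t-1},u\rangle=0$ and
$$\chi\le2\bar\omega+11\sum_l|u_l|\,\tau(s_l^t).$$
Here and below, the sum runs over the remaining blocks. Thus (10) holds, and
$$\Gamma_{t-1}\le\sum_l(\omega_l+121\bar\omega|u_l|)\,\tau(s_l^t)+24\bar\omega^2\le\Gamma_t+48\Omega^2/m.$$
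It follows that $\Gamma_0\le13\Omega^2$ and $|s^0|\le143\Omega^2$.

By (10), $\langle s^0,\Phi_{t-1}u^t\rangle=0$ for all $t$, so $s^0\perp S_k^-$. Also $\langle s^0,x\rangle\ge1/3$ on $N_0$. Therefore
$$\operatorname{dist}(S_k^-,N_0)\ge\frac1{429\Omega^2}\ge\varepsilon.\qquad\blacksquare$$

## 9 The lower bound

Lemma 3 uses up blocks, so it cannot be continued indefinitely. We restart it at smaller and smaller scales inside one self-similar set.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $n\ge3$ and $n\le T\le\exp(cn/\ln^2n)$. There is a compact convex set $N\subset\mathbb B\subset\mathbb R^n$ such that, for every $0<\delta\le n^{-C}$, every deterministic method with calls of size $T$ needs at least*
$$c\sqrt{\frac n{\ln T}}\,\ln\frac1\delta$$
*calls for some polytope $L$ and some admissible answers.*

**Proof.** All sets will lie in $E\times\mathbb R\subset\mathbb R^n$, whose points are written $(x,\zeta)$. Put
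$$\kappa=\frac1{6n},\qquad\eta=\frac{\kappa\varepsilon^3}{10},\qquad\gamma=\frac\eta8,\qquad\rho=\frac{\kappa\varepsilon^2\gamma^2}{16},\qquad\lambda=\frac{\rho^2}3.$$
Then $\lambda/2\ge n^{-C_1}$ for an absolute constant $C_1$. Define
$$Q=\{\|(x,\zeta)\|\le2\},\qquad U=\{\zeta\ge3+2\|x\|\},\qquad Z=\{\zeta\le-1-\|x\|\}.$$

*Step 1: the set $N$.* On $E$ let
$$f(x)=\operatorname{dist}(x,N_0)^2+\frac{\varepsilon^2}4|x|^2,\qquad\varphi=\kappa\Big(\frac{\varepsilon^2}2+\frac{\varepsilon^3}{10}-f\Big).$$
The function $\varphi$ is concave and its gradient is $3\kappa$-Lipschitz. Let $\ell_p$ be its affine tangent function at $p$. For $p,p'\in0.6\mathbb B$ and $x,y\in E$,
$$|\varphi(p)|\le\tfrac14,\qquad|\ell_p(x)-\ell_p(y)|\le\tfrac12\|x-y\|,\qquad\ell_p(p')\ge\varphi(p')+\tfrac{\kappa\varepsilon^2}4|p-p'|^2. \tag{11}$$

Let $\mathcal P$ be a maximal $\gamma$-separated subset of the ball $0.6\mathbb B$ of $E$. For $p\in\mathcal P$ define the affine bijection
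$$F_p(x,\zeta)=\big(p+\rho x,\ \ell_p(p+\rho x)+\lambda\zeta\big).$$
By (11), $F_p(Q)\subset\mathbb B\subset Q$, and $F_p^{-1}$ is $(2/\lambda)$-Lipschitz in the maximum norm.

Put $Q_0=Q$ and $Q_{j+1}=\bigcup_pF_p(Q_j)$. These compact sets decrease. Define
$$N=\operatorname{conv}\bigcap_jQ_j\subset\mathbb B.$$
For every composition $F=F_{p_1}\circ\dots\circ F_{p_j}$, the set $F(Q)$ meets $N$, by compactness. We claim that
$$F^{-1}(N)\subset\{\zeta\le2\}. \tag{12}$$

A point $(x,\zeta)$ belongs to $F_p(Z)$ exactly when
$$\zeta-\ell_p(x)\le-\lambda-(\lambda/\rho)\|x-p\|.$$
If $(x,\zeta)\in Z$, then by (11) the left side is at most $-0.15-\frac12\|x-p\|$, so the condition holds. If $(x,\zeta)\in F_{p'}(Q)$ with $p'\in\mathcal P\setminus\{p\}$, then by (11) the left side is at most $-4\rho+2\rho+2\lambda\le-\rho$. Since $\|x-p\|\le2$, the condition holds again.

Hence $F_p^{-1}(Q_{j+1}\cup Z)\subset Q_j\cup Z$. By induction $F^{-1}(Q_j)\subset Q\cup Z$, which proves (12).

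*Step 2: one period.* We keep polytopes $L^-\subset L^+$ such that all answers given so far are admissible for every nonempty polyhedron between them. At the start of each period we have a composition $F$ such that, in the coordinates obtained by applying $F^{-1}$,
$$Q\subset L^+,\qquad L^-\subset U. \tag{13}$$
Initially $F$ is the identity, $L^+=Q$ and $L^-=\emptyset$. We work in these coordinates; an affine change does not alter the size of a call.

For a subspace $S\subset E$ define the nonempty polytope
$$\Psi(S)=\{(x,\zeta)\in L^+:\ \zeta\ge2\|x\|-2,\ \ \zeta\ge\|x-y\|\text{ for some }y\in S\}.$$
Its part with $\zeta\ge2$ does not depend on $S$, since $y=0$ works there. This part contains $L^-$. In the part with $\zeta\le2$, the other constraints imply $(x,\zeta)\in Q$, so the constraint $(x,\zeta)\in L^+$ is redundant.

A call of size $T$, restricted to this lower part, is therefore a call of size $5T$ in the variable $y\in S$, with $x,\zeta$ as further auxiliary variables. Apply Lemma 3 to these restricted calls. The value of the original call on $\Psi(S)$ is the minimum of its values on the two parts. So the pair $\Psi(S_t^-)\subset\Psi(S_t^+)$ settles the $t$-th call of the period, and we answer accordingly. These pairs are nested and lie between $L^-$ and $L^+$.

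*Step 3: the restart.* Write $S^\pm=S_k^\pm$ and take $x^\circ\in S^+\cap N_0$. The minimum of $f$ on $\vartheta x^\circ+S^-$ is continuous in $\vartheta$. It is at least $\varepsilon^2$ for $\vartheta=0$ and at most $\varepsilon^2/16$ for $\vartheta=1$. Choose $\vartheta\in(0,1)$ where it equals $\varepsilon^2/2$, and let $p^\star\in S^+$ be the minimizer.

Then $\operatorname{dist}(p^\star,N_0)\le\varepsilon/\sqrt2$, so $|p^\star|\le0.6$. Since $p^\star-\vartheta x^\circ\in S^-$, we have $\varepsilon\le\varepsilon/\sqrt2+\vartheta/2$. Thus $\vartheta\ge\varepsilon/2$.

The affine tangent function of $f$ at $p^\star$ is constant along $S^-$. It equals $\varepsilon^2/2$ at $\vartheta x^\circ$ and is at most $\varepsilon^2/16$ at $x^\circ$. Its value on $S^-$ is therefore at least $\varepsilon^2/2+\varepsilon^3/5$. In terms of $\varphi$,
$$\varphi(p^\star)=\eta,\qquad\ell_{p^\star}\le-\eta\ \text{ on }S^-. \tag{14}$$
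Choose $p\in\mathcal P$ with $|p-p^\star|\le\gamma$.

Let $(x,\zeta)\in F_p(Q)$. By (11) and (14), $\|x-p^\star\|\le2\gamma$ and $|\zeta-\eta|\le\gamma$. Hence $\|x\|\le1$ and $\|x-p^\star\|\le\zeta\le2$. This shows that $F_p(Q)\subset\Psi(S^+)$.

Let $(x,\zeta)\in\Psi(S^-)$, and take $y\in S^-$ with $\|x-y\|\le\zeta$. Then $\|y\|\le1+\frac32\zeta$ and $\|x-p\|\le2+\zeta$. Concavity and the Lipschitz bound on $\nabla\varphi$ give
$$\ell_p(y)\le\ell_{p^\star}(y)+\gamma(1+\|y\|).$$
By (11) and (14),
$$\zeta-\ell_p(x)\ge\frac\zeta2+\eta-\gamma\Big(2+\frac32\zeta\Big)\ge\frac\eta4(2+\zeta)\ge\lambda\Big(3+\frac2\rho\|x-p\|\Big).$$
This shows that $\Psi(S^-)\subset F_p(U)$.

Thus (13) holds again for the polytopes $\Psi(S^-)\subset\Psi(S^+)$ and the composition $F\circ F_p$. The next period can start.

*Step 4: counting.* After $j\ge1$ periods, that is, after $jk$ calls, $L^+$ contains $F(Q)$ and so meets $N$. By (12), (13) and the Lipschitz bound for $F^{-1}$, the nonempty polytope $L^-$ satisfies
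$$\operatorname{dist}(L^-,N)\ge(\lambda/2)^j\ge n^{-C_1j}.$$
If this exceeds $\delta$, the only correct result for $L^-$ is an infeasibility report, which is wrong for $L^+$. All answers are admissible for both polytopes. Hence no deterministic method is correct with at most $jk$ calls; a method that stops earlier is padded with trivial calls.

For $\delta\le n^{-2C_1}$ we can take $j\ge\ln(1/\delta)/(2C_1\ln n)$. Since $k\ge\sqrt m\ln n$ and $m\ge n/(C\ln T)$, the theorem follows. $\blacksquare$

**Consequence 1.** (of Theorems 1 and 2) *There are absolute constants $c,C>0$ such that, for $n\ge3$, $n^2\le T\le\exp(cn/\ln^2n)$ and $0<\delta\le n^{-C}$, the optimal number of calls of a deterministic method, in the worst case over $N$ and $L$, is*
$$\Theta\Big(\sqrt{n/\ln T}\,\ln(1/\delta)\Big).$$
*This order is attained with linear objectives alone.*

**Proof.** For small $c$, the range of $T$ is nonempty only when $n\ge e^{168}$, so Theorem 1 applies. In this range $\ln(T/n)\ge\frac12\ln T$. Theorem 2 gives the matching lower bound. $\blacksquare$

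## 10 Conclusions and further work

In the range of Consequence 1, the price of limiting the subproblems is determined up to a constant factor. Appending $T$ rows and columns divides the interior-point count $\sqrt n\ln(1/\delta)$ by $\sqrt{\ln T}$. No deterministic choice of cuts, lifts or metrics gains more in the worst case, and a quadratic solver is then no better than a linear one.

The results concern the number of calls only. The constants are large, the points in Lemma 1 and the cone in Lemma 2 are obtained probabilistically, and no claim is made about running time.

Three questions remain. Theorem 2 does not cover randomized methods. For $e^{168}n\le T\le n^{1+o(1)}$, our bounds differ by a factor of up to order $\sqrt{\ln n}$. Finally, Theorem 1 uses auxiliary columns, and we do not know whether cuts alone, as in [4], can attain (1).
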